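# Set Cover and the Hardness of Minimizing Constant Depth Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the minimum size of a depth $D$ circuit for a Boolean function on $d$ variables can be approximated from its truth table. For DNF formulas this is a special case of Set-Cover, and a hardness factor of $d^{1-\varepsilon}$ is known. We prove the same factor for every fixed depth $D\ge 3$ and every $\varepsilon>0$, assuming $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{\mathrm{poly}(\log n)})$. The result holds for both circuits and formulas over unbounded fan-in AND and OR gates. If NP has no subexponential time algorithms, the factor improves to $d/(\log d)^{O(1)}$. To our knowledge, earlier hardness at these depths from a worst-case assumption applied only to formulas, gave a factor close to 1, and needed randomized Turing reductions. Our reduction is deterministic and many-one. It starts from Set-Cover instances whose gap is close to their frequency.

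## 1 Introduction

Let $f:\{0,1\}^d\to\{0,1\}$ be given by its truth table, a string of length $N=2^d$, and let $D$ be a fixed integer. The task is to estimate the size of the smallest circuit of depth at most $D$ that computes $f$. Circuits are built from AND and OR gates of unbounded fan-in, and their inputs are literals. The depth is the largest number of gates on a path. A formula is a circuit whose gates form a tree.

There are four usual measures of size: the gates or wires of a circuit, and the gates or leaves of a formula. Let $G_D(f)$ be the least number of gates in a circuit of depth at most $D$ for $f$. Let $L_D(f)$ be the least number of leaves in such a formula. A depth $D$ formula with $s$ leaves has at most $Ds$ gates and $Ds$ wires. Hence the optimum under each measure lies between $G_D(f)/D$ and $D\cdot L_D(f)$.

Minimizing a DNF is a Set-Cover problem, in which $f^{-1}(1)$ must be covered by subcubes. The greedy algorithm therefore gives a factor of $O(d)$. Masek [15] proved the problem NP-hard. Feldman [6] and Allender et al. [1] proved hardness factors of $d^\gamma$ for some $\gamma>0$, and Khot and Saket [14] reached $d^{1-\varepsilon}$.

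Saket and Sviridenko [18] later studied Set-Cover in terms of the largest set size $\Delta$ and the frequency $k$, the largest number of sets containing one element. They adapted the PCP of [14] to prove a hardness factor of $\Omega(\log\Delta/(\log\log\Delta)^2)$ when $k=\theta(\log\Delta)$. In their instances the gap is nearly as large as the frequency. We take instances of this kind back to circuit minimization, and show that they give hardness at every constant depth.

**Our Results.** Fix any $D\ge3$ and any of the four size measures. Both results below hold even against algorithms that run in time quasi-polynomial in $N$.

*Nearly logarithmic hardness.* For every $\varepsilon>0$, the minimum size at depth $D$ cannot be approximated within $d^{1-\varepsilon}=(\log N)^{1-\varepsilon}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{poly}(\log n)})$.

*A sharper factor.* There is a constant $c'=c'(D)$ such that the minimum size cannot be approximated within $d/(\log d)^{c'}$, unless NP is contained in $\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$.

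Both follow from a single reduction, given in Section 3. It separates functions that have small *formulas* from functions that require large *circuits* of the same depth.

The closest earlier result is due to Ilango [12]. He proved that minimizing depth $D$ formulas is NP-hard under randomized quasi-polynomial time Turing reductions. His argument tolerates only an approximation factor close to 1, and it does not apply to circuits. We know of no earlier hardness result for circuits of fixed depth $D\ge3$ under a worst-case assumption, even for exact minimization of total functions.

Under cryptographic assumptions, much larger factors are known for sufficiently large depth [1]. Carmosino et al. [4] gave reductions between gap versions of the problem at different depths. NP-hardness is also known for OR-AND-MOD circuits [10] and, under randomized reductions, for partial truth tables [9]. Figure 1 compares the results on AND/OR circuits.

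| Depth and model | Hardness factor | Assumption | Reference |
|---|---|---|---|
| DNF | $d^\gamma$ | $\mathrm P\ne\mathrm{NP}$ | [6] |
| DNF | $d^{1-\varepsilon}$ | $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{\mathrm{poly}(\log n)})$ | [14] |
| Large $D$, circuits | $N^{1-\varepsilon}$ | Subexponential hardness of factoring | [1] |
| Every $D\ge3$, formulas | Close to 1 | $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{\mathrm{poly}(\log n)})$ | [12] |
| Every $D\ge3$, formulas and circuits | $d^{1-\varepsilon}$ | $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{\mathrm{poly}(\log n)})$ | This work |
| Every $D\ge3$, formulas and circuits | $d/(\log d)^{O(1)}$ | $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ | This work |

**Fig. 1.** Hardness of minimization from a truth table on $d$ variables.

*Techniques.* Soundness appears to require circuit lower bounds that are accurate to within the claimed factor, and the known bounds are far too coarse for this. We avoid the difficulty by counting only the gates in the bottom layer.

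Our function evaluates a small read-once formula of Sipser [19] on a string $z$. The input describes an element of a Set-Cover instance, and it stores one copy of $z$ for each set containing that element. The location of a copy depends on the name of its set. Given a cover, a formula needs to read only the locations of the sets in it.

Conversely, a bottom gate that reads many bits of $z$ usefully must commit to one particular set. If the circuit is small, these sets miss some element. On that element the circuit computes Sipser's function with narrow bottom gates, which Håstad [8] showed to require exponential size.

Two features of the construction in [18] make this work. First, its gap is close to its frequency, and the frequency governs our number of variables. Second, its ground set is huge but is described by a small CNF, which lets us define a total function.

Our locations form the polynomial design of Nisan and Wigderson [16]. Designs were used for partial truth tables by Hirahara [9], and related codes were used for DNF minimization in [1, 6].

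## 2 Circuits with Narrow Bottom Gates

A circuit is *layered* of depth $D$ if its gates lie in $D$ layers of alternating type, wires join consecutive layers, and literals feed only the bottom layer. Logarithms are to base 2.

**Lemma 1.** *A circuit of depth at most $D$ with $S$ gates on $d$ variables is equivalent to a layered circuit of depth $D$ with at most $D(S+2d)$ gates. At most $S$ of the bottom gates of this circuit have fan-in greater than one.*

*Proof.* Whenever a gate has a child of its own type, replace that wire by wires from the inputs of the child. This increases neither the depth nor the number of gates, and in the end the types alternate along every path.

Make one copy of each gate for every distance from the output at which it occurs. A copy at distance $D-1$ has only literals as inputs. A literal that feeds a higher layer is passed through a chain of gates of fan-in one, which takes at most $D$ new gates per literal. ∎

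We use Håstad's depth hierarchy theorem, in the form that restricts the bottom fan-in.

**Theorem 1 ([8], Chapter 6).** *Fix $D\ge2$. For every sufficiently large $w$, one can construct in time $w^{O(1)}$ a monotone read-once layered formula of depth $D$ on $w^{O(1)}$ variables, with AND gates in the bottom layer, that has the following property. Its function is not computed by any layered circuit of depth $D$ with at most $2^w$ gates and bottom fan-in at most $w$.*

Håstad proves this for the Sipser function with fan-in parameter $m$, with $\Omega_D(\sqrt{m/\log m})$ in place of $w$. Taking $m=w^3$ gives the statement above.

We need a one-sided version. Call a literal of a bottom gate *decisive* if setting its variable to 0 makes the gate constant. The decisive literals are the positive literals of an AND gate and the negative literals of an OR gate.

**Lemma 2.** *Fix $D\ge2$. For every sufficiently large $w$, one can construct in time $w^{O(1)}$ a monotone read-once layered formula $H$ of depth $D$ on $M=w^{O(1)}$ variables, with AND gates in the bottom layer, that has the following property. It is not computed by any layered circuit of depth $D$ with at most $2^w$ gates in which every bottom gate has decisive literals on at most $w$ variables.*

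*Proof.* Let $H_0$ be given by Theorem 1 with parameter $4w$. Obtain $H$ by replacing each variable of $H_0$ by a pair of variables feeding the same bottom AND gate.

Suppose a circuit as in the statement computes $H$. Independently in each pair, set a uniformly chosen member to 1. The restricted circuit computes $H_0$.

Consider a bottom gate with non-decisive literals on more than $2w+2$ variables. Setting any one of these variables to 1 makes the gate constant. They meet more than $w+1$ pairs, so the gate survives with probability less than $2^{-w-1}$. By the union bound, some restriction makes all such gates constant. The remaining bottom gates have fan-in at most $3w+2\le4w$, contradicting Theorem 1. ∎

## 3 Hardness of Approximation

This section proves the following theorem.

**Theorem 2.** *For every $D\ge3$ there is an integer $c$ for which the following holds. Given a 3-CNF $\varphi$ of size $n$ and an integer $g\ge2$, let $\lambda=\lceil\log(ng)\rceil$ and $d=g\lambda^c$. For $n$ larger than a constant depending on $D$, a deterministic algorithm running in time $2^{O(d)}$ outputs an integer $s$ and the truth table of a function $f:\{0,1\}^d\to\{0,1\}$ such that:*

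*YES CASE: If $\varphi$ is satisfiable, then $L_D(f)\le s$.*

*NO CASE: If $\varphi$ is unsatisfiable, then $G_D(f)>gs$.*

**Corollary 1.** *Fix $D\ge3$ and one of the four size measures. Suppose that a deterministic algorithm running in time $2^{\mathrm{poly}(d)}$ approximates the minimum size at depth $D$ within a factor $\rho(d)$.*

1. *If $\rho(d)=d^{1-\varepsilon}$ for some constant $\varepsilon>0$, then $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{poly}(\log n)})$.*
2. *If $\rho(d)=d/(\log d)^{c+1}$, where $c$ is as in Theorem 2, then $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.*

*Proof.* Under each measure, the two cases of Theorem 2 differ by a factor of more than $g/D^2$. So the algorithm decides 3SAT in time $2^{\mathrm{poly}(d)}$ whenever $\rho(d)=o(g)$.

For the first part we may assume $\varepsilon<1$. Take $g=\lceil\log n\rceil^{\lceil c/\varepsilon\rceil}$. Then $d=O(g^{1+\varepsilon})$ is polylogarithmic in $n$, and $d^{1-\varepsilon}=o(g)$.

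For the second part take $g=\lceil n^\beta\rceil$, where $\beta>0$ is any constant. Then $\lambda=O(\log d)$, so $d/(\log d)^{c+1}=o(g)$. The running time is $2^{n^{O(\beta)}}$. ∎

Section 3.1 states the Set-Cover hardness that we need, and Section 3.3 proves it. The reduction is in Section 3.2.

### 3.1 A Hardness Result for Set-Cover

**Definition 1.** *A constraint system with alphabet $[Q]$ and arity $t$ consists of a set $V$ of variables and a list of constraints. A constraint $\kappa$ has a tuple of variables $(v_1(\kappa),\dots,v_t(\kappa))$ and a nonempty list $T(\kappa)\subseteq[Q]^t$ of accepted assignments. The system defines the following Set-Cover instance.*

- *An element is a tuple $(\kappa,A_1,\dots,A_t)$, with each $A_j\subseteq[Q]$, such that every $\tau\in T(\kappa)$ has $\tau_j\in A_j$ for some $j$.*
- *For each $v\in V$ and $a\in[Q]$ there is a set $C(v,a)$. It contains this element if $v_j(\kappa)=v$ and $a\in A_j$ for some $j$.*

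This is the construction of [18, Section 4.2], which follows Holmerin [11]. Its frequency is at most $tQ$. An assignment $\sigma$ satisfying all constraints gives the cover $\{C(v,\sigma(v)):v\in V\}$, of size $|V|$.

**Theorem 3.** *Given a 3-CNF $\varphi$ of size $n$ and a power of two $Q\ge2$, one can construct a constraint system with alphabet $[Q]$ in deterministic time $2^{O(\log Q\log n+\log^3Q)}$. It has arity $t=O(\log Q)$, every constraint has $|T(\kappa)|\le Q^{O(1)}$, and:*

*YES CASE: If $\varphi$ is satisfiable, then some assignment satisfies all constraints.*

*NO CASE: If $\varphi$ is unsatisfiable, then every cover has more than $Q|V|/40$ sets.*

### 3.2 Reduction to Circuit Minimization

In this subsection, implicit constants may depend on $D$. We use freely that $\lambda$ is sufficiently large.

**Parameters.** Put $w=\lambda^7$. Let $H$ be the formula of Lemma 2, on variables $z_1,\dots,z_M$, so that $M=\lambda^{O(1)}$. Let $\mathbb F$ be a field of characteristic two and size $q$, where $4\le M\le q<2M$. We identify $[M]$ with a subset of $\mathbb F$.

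Let $Q$ be the least power of two with $Q\ge80gM\lambda^2$. Then $\log Q=O(\lambda)$. Apply Theorem 3 to $\varphi$ and $Q$. The resulting system has arity $t\le\lambda^2$, and it has at most $2^{\lambda^4}$ variables and at most $2^{\lambda^4}$ constraints.

Give each $v\in V$ a distinct name in $\{0,1\}^{\lambda^4}\subseteq\mathbb F^{\lambda^4}$, and put $\ell=2\lambda^4$. For $v\in V$ and $y\in\mathbb F^{\lambda^4}$, let $p_{v,y}$ be the polynomial of degree less than $\ell$ whose coefficient vector is the name of $v$ followed by $y$. These polynomials are all distinct.

The index $y$ takes $Y=q^{\lambda^4}$ values. It creates $Y$ copies of each set, which makes the cost of describing the ground set negligible. Finally, put

$$s=2tM|V|Y.$$

**Variables of $f$.** The *control variables* consist of the following.

- There are $\lambda^4$ bits that name a constraint $\kappa$. We allow repetitions, so that every string names a constraint and every constraint has a name.
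- There are bits for the coefficients of polynomials $p_1,\dots,p_t$ over $\mathbb F$ of degree less than $\ell$.
- There are bits $A_{j,a}$, for $j\in[t]$ and $a\in[Q]$, which describe sets $A_1,\dots,A_t\subseteq[Q]$.
- Fix a fan-in two circuit of size $\lambda^{O(1)}$ that computes, from the coefficients, the indicators $e_{j,i,b}$ of the events $p_j(i)=b$. Here $j\in[t]$, $i\in[M]$ and $b\in\mathbb F$. There is one bit for each gate of this circuit, including its outputs $e_{j,i,b}$.

The *data variables* are $x_{j,a,i,b}$, for $j\in[t]$, $a\in[Q]$, $i\in[M]$ and $b\in\mathbb F$.

In total there are $Q\lambda^{O(1)}=g\lambda^{O(1)}$ variables. For a large enough constant $c$, we add unused variables to reach exactly $d=g\lambda^c$.

**Valid inputs.** Let $\Psi$ be the CNF made of four groups of clauses.

1. If the constraint bits equal a given string, naming $\kappa$, then the first $\lambda^4$ coefficients of each $p_j$ are the name of $v_j(\kappa)$. This takes one clause for each string and each coefficient bit.
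2. If the constraint bits equal a given string, naming $\kappa$, then $A_{1,\tau_1}\vee\dots\vee A_{t,\tau_t}$ holds. This takes one clause for each string and each $\tau\in T(\kappa)$.
3. Each gate of the indicator circuit has the correct value. This takes a constant number of clauses per gate.
4. For all choices of the indices,

$$x_{j,a,i,b}\Rightarrow A_{j,a},\qquad x_{j,a,i,b}\Rightarrow e_{j,i,b},\qquad (x_{j,a,i,b}\wedge A_{j',a'}\wedge e_{j',i,b'})\Rightarrow x_{j',a',i,b'}.$$

Since $Q$ and $d$ are both $2^{O(\lambda)}$, the number of leaves of $\Psi$ is at most $2^{\lambda^4+O(\lambda)}\le Y$.

Call an input *valid* if it satisfies $\Psi$. The first three groups say that $(\kappa,A_1,\dots,A_t)$ is an element of the ground set, that $p_j=p_{v_j(\kappa),y_j}$ for some $y_j$, and that the gate bits are correct. Given this, the fourth group holds exactly when there is a string $z\in\{0,1\}^M$ with

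$$x_{j,a,i,b}=\begin{cases}z_i&\text{if }a\in A_j\text{ and }b=p_j(i),\\0&\text{otherwise.}\end{cases}\tag{1}$$

Since $T(\kappa)$ is nonempty, some $A_j$ is nonempty. So on a valid input we have $z_i=\bigvee_{j,a,b}x_{j,a,i,b}$. With $z$ defined by this equation on all inputs, set

$$f=\Psi\wedge H(z).$$

The formulas $\Psi$ and $H$ can be constructed and evaluated in time $2^{\lambda^{O(1)}}$. So, for large enough $c$, the truth table of $f$ can be written in time $2^{O(d)}$.

**YES Case.** Let $\sigma:V\to[Q]$ satisfy all constraints. Each bottom gate of $H$ has the form $\bigwedge_{i\in B}z_i$ for a block $B\subseteq[M]$. Replace it by

$$\bigvee_{j\in[t]}\ \bigvee_{v\in V}\ \bigvee_{y}\ \bigwedge_{i\in B}x_{j,\,\sigma(v),\,i,\,p_{v,y}(i)}.\tag{2}$$

We claim that (2) equals $\bigwedge_{i\in B}z_i$ on every valid input. By (1), each term of (2) is at most $\bigwedge_{i\in B}z_i$. On the other hand, $\sigma$ satisfies $\kappa$, so $\sigma(v_j(\kappa))\in A_j$ for some $j$. For this $j$, the term with $v=v_j(\kappa)$ and $y=y_j$ equals $\bigwedge_{i\in B}z_i$. This proves the claim.

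The parent of a bottom gate of $H$ is an OR gate, so the disjunctions in (2) merge into it. We obtain a depth $D$ formula that agrees with $H(z)$ on valid inputs. Since $H$ is read-once, this formula has $tM|V|Y$ leaves.

It remains to take the conjunction with $\Psi$. If the output gate is an AND gate, attach the clauses of $\Psi$ to it. Otherwise, attach them to each of its children, which are AND gates and number at most $M$. In both cases the depth stays at most $D$, since $D\ge3$. The resulting formula computes $f$ on all inputs, and so

$$L_D(f)\le tM|V|Y+MY\le s.$$

**NO Case.** Suppose that $\varphi$ is unsatisfiable and that $G_D(f)\le gs$. By Lemma 1, $f$ has a layered circuit of depth $D$ with at most $D(gs+2d)$ gates. At most $gs$ of its bottom gates have fan-in greater than one. Since $\log(gs)=O(\lambda^4\log\lambda)$, this circuit has at most $2^w$ gates.

Call a bottom gate *wide* if, for some $j$, it has decisive literals on $\ell$ data variables

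$$x_{j,a_1,i_1,b_1},\ \dots,\ x_{j,a_\ell,i_\ell,b_\ell}\tag{3}$$

with $i_1,\dots,i_\ell$ distinct. Fix one such list for each wide gate. Let $p$ be the unique polynomial of degree less than $\ell$ with $p(i_r)=b_r$ for all $r\in[\ell]$. If $p=p_{v,y}$ for some $v$ and $y$, we say that the gate *claims* the triple $(v,y,a_1)$.

There are at most $gs$ wide gates, and each claims at most one triple. By averaging, there is a value of $y$ for which the family

$$\mathcal Z=\{C(v,a):(v,y,a)\text{ is claimed}\}$$

satisfies

$$|\mathcal Z|\le gs/Y=2gtM|V|\le Q|V|/40.$$

By Theorem 3, some element $(\kappa,A_1,\dots,A_t)$ is not covered by $\mathcal Z$.

Fix the control variables to describe this element, with $p_j=p_{v_j(\kappa),y}$ for every $j$ and with correct gate bits. Fix the unused variables arbitrarily. Substitute for the data variables according to (1), leaving $z_1,\dots,z_M$ free. Every value of $z$ gives a valid input, so the circuit now computes $H(z)$.

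Consider a wide gate, with its list (3) and its polynomial $p$. There are two cases.

- If $p\ne p_j$, then $b_r\ne p_j(i_r)$ for some $r$, because distinct polynomials of degree less than $\ell$ cannot agree at $\ell$ points. The $r$th variable of the list is then set to 0.
- If $p=p_j$, then the gate claimed $(v_j(\kappa),y,a_1)$. Our element is not covered by $\mathcal Z$, so $a_1\notin A_j$. The first variable of the list is then set to 0.

These variables appear in decisive literals, so every wide gate becomes constant.

Now consider a bottom gate that is not wide. For each $j$, its decisive data literals involve fewer than $\ell$ distinct indices $i$. The substitution preserves the signs of literals. So the gate now has decisive literals on at most $t\ell\le2\lambda^6\le w$ of the variables $z_i$.

After removing constant gates, we have a circuit for $H$ of the kind that Lemma 2 rules out. Hence $G_D(f)>gs$. This proves Theorem 2. ∎

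### 3.3 Proof of Theorem 3

The analysis in [18] treats one choice of the alphabet size, whereas we need every $Q$. We therefore give a direct proof, which hashes the labels of a Label Cover instance. Hashing labels is also the basis of a recent parameterized hardness result for Set-Cover [7].

We start from the PCP theorem and parallel repetition, in the following regular form.

**Theorem 4 ([2, 3, 17]; see [5] for regularity).** *Given a 3-CNF $\varphi$ of size $n$ and $0<\eta<1/2$, one can construct the following in deterministic time $n^{O(\log(1/\eta))}$: a biregular bipartite multigraph $(U,U',E)$, an alphabet $\Sigma$ of size $\eta^{-O(1)}$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\xi$ satisfies $e=(u,u')$ if $\pi_e(\xi(u))=\xi(u')$. If $\varphi$ is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than an $\eta$ fraction of the edges.*

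We may assume $|U|=|U'|$. To arrange this, take $|U'|$ copies of each vertex of $U$ and $|U|$ copies of each vertex of $U'$, and repeat every edge between all copies of its endpoints. Choosing a random copy of each vertex shows that the optimum is unchanged.

Take $\eta=1/(500Q^2)$, and regard $\Sigma$ as a subset of $\mathbb F_2^r$ with $r=O(\log Q)$. Let $\mathcal H$ be the family of all affine maps from $\mathbb F_2^r$ to $\mathbb F_2^{\log Q}$, and identify their range with $[Q]$. This family is pairwise independent and has size $Q^{r+1}$.

The variables of our system are $V=(U\cup U')\times\mathcal H$. There is one constraint for each edge $e=(u,u')$ and each choice of $h_0,\dots,h_r,h'_0,\dots,h'_r\in\mathcal H$. Its variables are

$$(u,h_0),\dots,(u,h_r),\ (u',h'_0),\dots,(u',h'_r),$$

and it accepts the assignments

$$\big(h_0(\alpha),\dots,h_r(\alpha),\ h'_0(\pi_e(\alpha)),\dots,h'_r(\pi_e(\alpha))\big),\qquad\alpha\in\Sigma.\tag{4}$$

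Thus $t=2(r+1)$, and the bounds on $|T(\kappa)|$ and on the running time follow.

**YES Case.** If $\xi$ satisfies every edge, then $\sigma(u,h)=h(\xi(u))$ satisfies every constraint.

**NO Case.** Consider any family of at most $Q|V|/40$ sets. Let $Z(u,h)\subseteq[Q]$ consist of those $a$ for which $C((u,h),a)$ is in the family. We exhibit an uncovered element.

Call a vertex $u$ *light* if $\mathrm E_h|Z(u,h)|\le Q/4$. On each side of the graph, the average of $|Z(u,h)|$ is at most $Q/20$. So at most a $1/5$ fraction of each side is not light. By regularity, at least a $3/5$ fraction of the edges have two light endpoints.

Define the set of *popular* labels of $u$ by

$$P(u)=\{\alpha\in\Sigma:\ \Pr_h[h(\alpha)\in Z(u,h)]\ge1/2\}.$$

We claim that $|P(u)|\le16Q$ whenever $u$ is light. Write $m=|P(u)|$. For $a\in[Q]$, let $X_a$ be the number of $\alpha\in P(u)$ with $h(\alpha)=a$. By pairwise independence, $X_a$ has mean $m/Q$ and variance at most $m/Q$. Therefore

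$$\frac m2\ \le\ \mathrm E_h\sum_{a\in Z(u,h)}X_a\ \le\ \frac m4+\sum_{a\in[Q]}\mathrm E_h\Big|X_a-\frac mQ\Big|\ \le\ \frac m4+\sqrt{Qm},$$

which gives $m\le16Q$.

Suppose that every edge $e=(u,u')$ with light endpoints had a label $\alpha\in P(u)$ with $\pi_e(\alpha)\in P(u')$. Choosing a random popular label for each vertex that has one would then satisfy an expected fraction at least $(3/5)(16Q)^{-2}>\eta$ of the edges. This is impossible, so we can fix an edge $e=(u,u')$ with no such label.

Choose $h_0,\dots,h_r$ independently at random. A label $\alpha\notin P(u)$ satisfies $h_i(\alpha)\in Z(u,h_i)$ for all $i$ with probability less than $2^{-r-1}$. Since $|\Sigma|\le2^r$, we can fix $h_0,\dots,h_r$ so that this happens for no $\alpha\notin P(u)$. Fix $h'_0,\dots,h'_r$ in the same way for $u'$, and let $\kappa$ be the resulting constraint.

Every $\alpha\in\Sigma$ has either $\alpha\notin P(u)$ or $\pi_e(\alpha)\notin P(u')$. Hence every assignment $\tau$ in (4) has a coordinate $j$ with $\tau_j\notin Z(v_j(\kappa))$. Put $A_j=[Q]\setminus Z(v_j(\kappa))$. Then $(\kappa,A_1,\dots,A_t)$ is an element of the ground set, and no set of the family contains it. ∎

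### 3.4 Limitations to improving the hardness factor

The ground set in our reduction has at most $2^d$ elements. The greedy algorithm approximates such a Set-Cover instance within $O(d)$, so this route cannot give a factor beyond $O(d)$. We do not claim that our factor is nearly optimal for $D\ge3$. We know of no matching algorithm at these depths, and the cryptographic results of [1] suggest that the truth is much larger for large $D$.

Our reduction takes quasi-polynomial time even for a constant gap, so we do not prove hardness under $\mathrm P\ne\mathrm{NP}$ alone. The reason is that Theorem 1 needs polylogarithmically many variables to rule out circuits of size polynomial in $n$. Some loss of this kind is to be expected. Kabanets and Cai [13] observed that natural polynomial time reductions to circuit minimization yield explicit lower bounds, and bounds of the form $2^{\Omega(d)}$ are not known even for depth three.

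Finally, the gap is tied to the given depth. With one more layer, each $z_i$ can be computed as an OR of data variables, and $f$ has a formula with at most $s$ leaves whether or not $\varphi$ is satisfiable. Our result therefore says nothing about circuits of unrestricted depth. It remains open whether some fixed depth admits a hardness factor superpolynomial in $d$ under a worst-case assumption.
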